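# A Short Proof of Superconvergence for Online Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Na and Anitescu studied a lag-$L$ model predictive control (MPC) scheme that takes one Newton step per receding horizon of an equality-constrained nonlinear dynamic program. They proved that, away from the two ends of the full horizon, its error is exponentially small in the receding-horizon length. The result is local. It assumes uniform second-order sufficiency and controllability, bounded Lipschitz derivatives, a large terminal penalty, an accurate initial guess, and a long enough lag. We give a short, self-contained proof under the same hypotheses. The main device is an error envelope that moves with the horizon. On the stages that are kept, a Newton step gains a fixed factor against the envelope, and a shift of the horizon loses at most that factor. One induction then gives well-posedness, stability, and the rate. No sensitivity theorem, convexification, or Riccati recursion is used.

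## I. Introduction

Model predictive control replaces a long optimal control problem by a sequence of short, overlapping ones. The long problem considered here is

$$
\min_{x,u}\ \sum_{k=0}^{N-1} g_k(x_k,u_k)+g_N(x_N)\quad\text{s.t.}\quad x_{k+1}=f_k(x_k,u_k)\ \ (0\le k<N),\quad x_0=\bar x_0. \tag{1}
$$

The states are $x_k\in\mathbb R^{n_x}$ and the controls are $u_k\in\mathbb R^{n_u}$. The functions $f_k,g_k$ are twice continuously differentiable and need not be convex. Any reference data are absorbed into them.

Real-time iteration schemes [4] save work by taking only one Newton step on each short problem. Na and Anitescu [1] analyzed such a scheme, with horizons of length $M$ that advance by $L$ stages. Under the uniform regularity assumptions of Section II, and with a large enough terminal penalty, they found constants $\kappa$ and $\rho<1$ with the following property. If the initial guess has stagewise error at most $\epsilon$, where $\rho^L\le\epsilon\le1/\kappa$, then a stage covered by $s\ge3$ earlier horizons has error at most $3\kappa^{s-2}\epsilon^{s-1}$. Middle stages are covered about $M/L$ times, so their error is exponentially small in $M$ when $\kappa\epsilon<1$. They named this behavior *superconvergence*.

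We reprove their theorem [1, Theorems 4 and 5], with the same formula for $\kappa$ and without the factor $3$. Only linear algebra and Taylor's formula are needed.

**Relationship to earlier analyses:** We know of no proof of the theorem other than the original one, although later work shortens its linear part.

(a) *The original proof.* In [1], decay of the inverse Karush–Kuhn–Tucker (KKT) matrix is deduced from the sensitivity theorems of [2], [3], which rest on convexification and a Riccati recursion. Stability is proved next. The rate is then obtained from two auxiliary sequences and a recursion over all earlier groups of stages. This takes separate estimates for $s=2,3,4$ and $s\ge5$, and a comparison argument for later horizons. We keep two ideas from [1]: extending a trajectory by steering it to zero, and splitting the error into algorithmic and perturbation parts. The imported theory and the group recursion are removed.

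(b) *Decay of the inverse.* Shin, Anitescu, and Zavala [5] derive decay from uniform conditioning, in the tradition of [7]. Shin and Zavala [6] obtain the required constraint regularity from controllability by block elimination. At a steady state, Pal, Chiu, and Gupta [8] obtain it from a right inverse built by feedback. We also go through conditioning, but one steering map supplies both the right inverse and the curvature of the truncated problem. The saddle-point estimate that follows is Brezzi's [9]. The passage to decay is the conjugation argument of Combes and Thomas [10], whose counterpart in optimal control is the scaling method of Grüne, Schaller, and Schiela [11].

(c) *Weighted nonlinear estimates.* Fixed exponential weights are used in [8], [12], [13] to study exact solutions of optimality systems, and [13] contains a convolution bound for squared weights similar to our Lemma 3. Our weight moves with the horizon and controls inexact iterates. This moving envelope is the main simplification offered here.

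**Structure of the paper:** Sections II and III recall the assumptions and the algorithm. Section IV states the results, Section V concludes, and the appendices contain all proofs.

**Notations:** Intervals of stages consist of integers, and $\xi_+=\max\{\xi,0\}$. Semicolons stack vectors, and $\|\cdot\|$ is the Euclidean or operator norm. For a stage vector $v=(x;u;\lambda)$ we put $|v|=\max\{\|x\|,\|u\|,\|\lambda\|\}$, omitting absent components. Thus $|v|\le\|v\|\le\sqrt3\,|v|$.

## II. Preliminaries

For $k<N$, let $z_k=(x_k;u_k)$, $w_k=(x_k;u_k;\lambda_k)$, and $\ell_k(w_k)=g_k(z_k)-\lambda_k^\top f_k(z_k)$. Let $w_N=z_N=x_N$ and $\ell_N=g_N$. The Lagrangian of (1) is

$$
\mathcal L=\sum_{k=0}^{N}\ell_k(w_k)+\sum_{k=0}^{N}\lambda_{k-1}^\top x_k-\lambda_{-1}^\top\bar x_0. \tag{2}
$$

Fix a primal-dual solution $w^\star$, so that $\nabla\mathcal L(w^\star)=0$, and a radius $\epsilon>0$. The *cube* at stage $k$ is the set $\{w_k:|w_k-w_k^\star|\le\epsilon\}$.

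*Definition 1.* At a given evaluation point, let $A_k$ and $B_k$ be the Jacobians of $f_k$ in $x_k$ and $u_k$. Let $H_k=\nabla^2_{z_k}\ell_k$, $Q_k=\nabla^2_{x_k}\ell_k$, and $H=\operatorname{diag}(H_0,\dots,H_N)$. The constraint Jacobian $G$ acts on $y=(p_0;q_0;\dots;q_{N-1};p_N)$ by

$$
(Gy)_0=p_0,\qquad (Gy)_{k+1}=p_{k+1}-A_kp_k-B_kq_k. \tag{3}
$$

The controllability matrices are

$$
\Xi_{k,l}=\begin{pmatrix}B_{k+l-1}&A_{k+l-1}B_{k+l-2}&\cdots&A_{k+l-1}\cdots A_{k+1}B_k\end{pmatrix}.
$$

The following are Assumptions 3–6 of [1]. Their constants are positive and do not depend on $N$. The full horizon is long, meaning $N\ge\max\{M,t\}$.

*Assumption 1 (Second-order sufficiency).* If the evaluation point lies in the cubes on some interval $[k,k+M]\subseteq[0,N]$ and equals $w^\star$ elsewhere, then $y^\top Hy\ge\gamma_H\|y\|^2$ for all $y\in\ker G$.

*Assumption 2 (Controllability).* For each $k\in[0,N-t]$ and each evaluation point in the cubes, $\Xi_{k,t_k}\Xi_{k,t_k}^\top\succeq\gamma_CI$ for some $t_k\in[1,t]$.

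*Assumption 3 (Boundedness).* On the cubes, $\|A_k\|$, $\|B_k\|$, and $\|H_k\|$ are at most $\Upsilon$.

*Assumption 4 (Lipschitz continuity).* On the cubes, $H_k$ and $\nabla f_k$ are $\Upsilon_L$-Lipschitz.

We normalize $\Upsilon\ge3$. The proof of [1, Theorem 1] uses the stronger normalization $\Upsilon\ge2+\sqrt2$. Assumptions 2 and 3 then give

$$
\gamma_C\le\Upsilon^2+\Upsilon^4+\dots+\Upsilon^{2t}\le\tfrac98\Upsilon^{2t}. \tag{4}
$$

## III. The Lag-$L$ Online MPC Strategy

This section restates Algorithm 1 of [1]. There $M=SL$ for an integer $S\ge3$; we need only $M\ge2L$. Put $T=\lceil(N-M)/L\rceil+1$ and, for $i\in[1,T]$,

$$
a_i=(i-1)L,\qquad b_i=\min\{a_i+M,N\},\qquad m_i=a_i+M-2L.
$$

Then $b_i=a_i+M<N$ for $i<T$, $b_T=N$, and $a_i\le m_i<b_i$. When $i$ is fixed, we write $a,b$ for $a_i,b_i$.

A *guess* $w^0$ is given. It lies in the cube at every stage, and $x_0^0=\bar x_0$. Subproblem $i$ is (1) restricted to $[a,b]$, with an initial state $\bar x_a$ and the terminal cost

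$$
\phi_i(x)=\ell_b(x;u_b^0;\lambda_b^0)+\tfrac\mu2\|x-x_b^0\|^2\quad(i<T),\qquad \phi_T=g_N.
$$

Its Lagrangian is

$$
\mathcal L^i=\sum_{k=a}^{b-1}\ell_k(w_k)+\phi_i(x_b)+\sum_{k=a}^{b}\lambda_{k-1}^\top x_k-\lambda_{a-1}^\top\bar x_a. \tag{5}
$$

We order its variables as $(\lambda_{a-1};w_a;\dots;w_{b-1};x_b)$ and number these blocks $a-1,\dots,b$.

**Algorithm 1** ([1]). For $i=1,\dots,T$:

1. Form the input $\tilde w_i^0$, with blocks $w_{k,i}^0$. If $i>1$ and $k\le m_i$, inherit $w_{k,i}^0=w_{k,i-1}^1$. Take every other block from the guess.
2. Set $\bar x_a=x_{a,i}^0$ and $K^i=\nabla^2\mathcal L^i(\tilde w_i^0)$.
3. Compute $\tilde w_i^1$, with blocks $w_{k,i}^1$, from
$$
K^i(\tilde w_i^1-\tilde w_i^0)=-\nabla\mathcal L^i(\tilde w_i^0). \tag{6}
$$

The output at stage $k$ is $\hat w_k=w_{k,T_k}^0$, where $T_k$ is the last $i$ with $k\in[a_i,b_i]$.

*Definition 2.* Let $e_{k,i}^0$ and $e_{k,i}^1$ be the errors of $w_{k,i}^0$ and $w_{k,i}^1$ relative to the matching components of $w^\star$. Let $\Psi_{k,i}^0$ and $\Psi_{k,i}^1$ be their Euclidean norms. Input $i$ is *admissible* if $|e_{k,i}^0|\le\epsilon$ for all $k\in[a_i,b_i]$. The scan count $s(k,i)$ is the number of $h\in[1,i)$ with $k\in[a_h,b_h)$. The worst error after $s$ scans is

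$$
\Omega_s=\max\{\Psi_{k,i}^0:\ i\in[1,T],\ k\in[a_i,b_i],\ s(k,i)=s\},
$$

with $\max\emptyset=0$.

## IV. Local Convergence Analysis

The argument has three steps.

(a) Steering states to zero bounds $(K^i)^{-1}$ uniformly.

(b) A diagonal scaling turns this bound into a stagewise estimate for one Newton step.

(c) That estimate preserves a moving envelope, from which the rate is read off.

### A. Uniform invertibility of the KKT matrices

*Lemma 1 (Steering).* Let Assumptions 2 and 3 hold, evaluate $G$ at a point in the cubes, and put $\Gamma=2\Upsilon^{2t}/\sqrt{\gamma_C}$. For each $k\in[0,N]$ there is a linear map $D_k$ with $\|D_k\|\le\Gamma$ such that, for all $v\in\mathbb R^{n_x}$:

- $D_kv$ has state $v$ at stage $k$ and vanishes outside the stages $[k,k+t)$;
- $GD_kv$ equals $v$ in block $k$ and zero in all other blocks.

*Proof.* See Appendix A.

We require the terminal penalty to satisfy

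$$
\mu\ge2\Upsilon\Gamma^2=8\Upsilon^{4t+1}/\gamma_C. \tag{7}
$$

*Theorem 1 (Uniform invertibility).* Let Assumptions 1–3 and (7) hold. There is $\Lambda\ge1$, depending only on $\gamma_H,\gamma_C,t,\Upsilon,\mu$, such that $K^i$ is invertible and $\|(K^i)^{-1}\|\le\Lambda$ whenever input $i$ is admissible.

*Proof.* See Appendix A.

*Remark 1.* Condition (7) covers every penalty allowed in [1]. By (4) and $\Upsilon\ge3$,

$$
\frac{8\Upsilon^{4t+1}}{\gamma_C}\le\frac{9\Upsilon^{6t+1}}{\gamma_C^2}\le\frac{16\Upsilon(\Upsilon^{6t}-\Upsilon^{4t})}{\gamma_C^2},
$$

and the right side is the threshold used there.

### B. The error after one Newton step

In (5), different blocks interact only through the products $\lambda_{k-1}^\top x_k$. Both results of this subsection come from that fact.

*Lemma 2 (Decay).* Under the hypotheses of Theorem 1, let input $i$ be admissible and put $\rho=2\Lambda/(2\Lambda+1)$. If $K^ie=r$, then for every block $k$,

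$$
\|e_k\|\le2\Lambda\sum_{j=a-1}^{b}\rho^{|k-j|}\|r_j\|.
$$

*Proof.* See Appendix B.

*Theorem 2 (One-step estimate).* Let Assumptions 1–4 and (7) hold. Take $\rho$ from Lemma 2 and put $\Upsilon_C=2\Lambda(\Upsilon_L+4\Upsilon+\mu)$. If input $i$ is admissible, then for all $k\in[a,b]$,

$$
\Psi_{k,i}^1\le\Upsilon_C\Big(\sum_{j=a}^{b}\rho^{|k-j|}(\Psi_{j,i}^0)^2+\rho^{k-a}\|x_{a,i}^0-x_a^\star\|+\rho^{b-k}\epsilon\Big). \tag{8}
$$

*Proof.* See Appendix B.

This is the recursion of [1, Theorem 2]. Its constants are independent of $N$, $M$, and $L$.

### C. Stability and local convergence rate

The sum in (8) is handled by a scalar inequality.

*Lemma 3.* Let $0<\rho<1$, and let $\omega$ be a function on $\mathbb Z$ with $0<\omega\le1$ and $\omega(j)\le\omega(j+1)\le\omega(j)/\rho$ for all $j$. Then for all $k$,

$$
\sum_{j\in\mathbb Z}\rho^{|k-j|}\omega(j)^2\le\frac{1+\rho}{1-\rho}\,\omega(k).
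$$

*Proof.* See Appendix C.

*Theorem 3 (Superconvergence).* Let Assumptions 1–4 and (7) hold. Let $\Upsilon_C\ge1$ and $0<\rho<1$ be any constants for which (8) holds at admissible inputs, for example those of Theorem 2. Suppose that

$$
\rho^L\le\epsilon\le\frac1\kappa,\qquad\text{where }\ \kappa=\frac{\Upsilon_C(5+\rho)}{1-\rho}. \tag{9}
$$

Then, in Algorithm 1, every input is admissible, every $K^i$ is invertible, and (8) holds for every $i$. Moreover,

$$
\Omega_s\le\begin{cases}\sqrt3\,\epsilon,&s=0,1,\\ \kappa\epsilon^2,&s=2,\\ \kappa^{s-2}\epsilon^{s-1},&s\ge3.\end{cases} \tag{10}
$$

In particular, if $M=SL$ for an integer $S\ge3$, then

$$
\|\hat w_k-w_k^\star\|\le\kappa^{-1}(\kappa\epsilon)^{M/L-2}\qquad\text{for all }k\in[M-L,TL). \tag{11}
$$

***Proof idea.*** Put $\theta=\kappa\epsilon$ and define the envelope

$$
\omega_i(k)=\theta^{\,\min\{\,i-1,\ (m_i-k)_+/L\,\}},\qquad k\in\mathbb Z. \tag{12}
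$$

The exponent is the smaller of the number of steps taken so far and the distance, in lags, to the point where the guess takes over. We show that the input error never exceeds $\epsilon\,\omega_i$. On the stages that are kept, one Newton step improves this bound by the factor $\theta$, and the shift lowers the envelope by no more than that factor.

*Proof.* See Appendix C.

*Remark 2 (Comparison with the original statement).* Condition (9) is the condition of [1], and (10) implies each bound of [1, Theorem 5]. Theorem 3 accepts any valid constants in (8), including those of [1], so nothing is lost in the radius, the lag, or the rate. For $\epsilon=\rho^L$, the bound (11) reads $\kappa^{-1}(\kappa^{1/L}\rho)^{M-2L}$, which decays exponentially in $M$ when $\kappa\rho^L<1$.

## V. Conclusion

Under the hypotheses of [1], local superconvergence follows from a uniform bound on the inverse KKT matrices and the invariance of one moving envelope. The envelope treats the first horizons and the later ones alike, and it makes a separate stability proof unnecessary. The induction uses only the estimate (8) and the rule for passing iterates between horizons. Inequality constraints and lags too short for (9) are not covered, as they are not in [1].

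## Appendix A. Proofs for Section IV-A

### Proof of Lemma 1

Let $D_kv$ vanish before stage $k$, start at $p_k=v$, and follow $p_{j+1}=A_jp_j+B_jq_j$. If $k>N-t$, use zero controls. Otherwise put $\Xi=\Xi_{k,t_k}$ and use

$$
(q_{k+t_k-1};\dots;q_k)=-\Xi^\top(\Xi\Xi^\top)^{-1}A_{k+t_k-1}\cdots A_kv,
$$

followed by zero controls. This choice gives $p_{k+t_k}=0$. In both cases the two listed properties hold.

Put $\eta=\Upsilon^t/\sqrt{\gamma_C}$. The stacked controls satisfy $\|q\|\le\eta\|v\|$, and $\eta\ge2/3$ by (4). Since $\Upsilon\ge3$,

$$
\|p_{k+l}\|\le\Upsilon^l\|v\|+(\Upsilon+\dots+\Upsilon^l)\|q\|\le3\eta\Upsilon^l\|v\|.
$$

Adding $\|q\|$ to the sum over $l<t$ gives $\|D_kv\|\le(1+\tfrac92\Upsilon^{t-1})\eta\|v\|\le2\Upsilon^t\eta\|v\|=\Gamma\|v\|$. ∎

### Proof of Theorem 1

Evaluate $G$, $H$, and the maps $D_k$ at the point that equals the input on $[a,b)$, the guess at $b$, and $w^\star$ elsewhere. Assumptions 1–3 apply at this point. Up to a reordering of the variables,

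$$
K^i=\begin{pmatrix}H^i&(G^i)^\top\\G^i&0\end{pmatrix},\qquad H^i=\operatorname{diag}(H_a,\dots,H_{b-1},Q_b+\mu_iI).
$$

Here $G^i$ is the operator (3) on $[a,b]$, with first block $p_a$. Also, $\mu_i=\mu$ for $i<T$ and $\mu_T=0$. Note that $\Gamma\ge1$ and $\|H^i\|\le\bar\Upsilon:=\Upsilon+\mu$.

*Curvature.* We claim that $y^\top H^iy\ge\gamma_H\|y\|^2$ for $y\in\ker G^i$. Since $p_a=0$, we may extend $y$ by zero before stage $a$. If $b=N$, Assumption 1 gives the claim. If $b<N$, also continue $y$ from stage $b$ onward by $D_bp_b$. The resulting vector $\bar y$ lies in $\ker G$, and $\|\bar y\|\ge\|y\|$. By Assumption 1 and (7),

$$
\begin{aligned}
\gamma_H\|y\|^2\le\bar y^\top H\bar y
&=y^\top H^iy-p_b^\top(Q_b+\mu I)p_b+(D_bp_b)^\top H(D_bp_b)\\
&\le y^\top H^iy+(\Upsilon+\Upsilon\Gamma^2-\mu)\|p_b\|^2\le y^\top H^iy.
\end{aligned}
$$

*Right inverse.* For $c=(c_a;\dots;c_b)$, let $Rc$ be the restriction of $\sum_{k=a}^bD_kc_k$ to the primal variables of the subproblem. Lemma 1 gives $G^iR=I$. At most $t$ summands are nonzero at any stage, so Cauchy–Schwarz gives $\|R\|\le\beta:=\sqrt t\,\Gamma$.

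*The bound.* Suppose $H^iy+(G^i)^\top\nu=r$ and $G^iy=c$, and put $\delta=\|(r;c)\|$. Then $y'=y-Rc$ lies in $\ker G^i$, so

$$
\gamma_H\|y'\|^2\le y'^\top H^iy'=y'^\top(r-H^iRc)\le(1+\bar\Upsilon\beta)\,\delta\,\|y'\|.
$$

Hence $\|y\|\le Y\delta$, where $Y=\beta+(1+\bar\Upsilon\beta)/\gamma_H$. Multiplying the first equation by $R^\top$ gives $\nu=R^\top(r-H^iy)$. Therefore $\|(y;\nu)\|\le\Lambda\delta$ with $\Lambda=Y+\beta(1+\bar\Upsilon Y)$. The square matrix $K^i$ is thus injective, and its inverse has norm at most $\Lambda$. ∎

## Appendix B. Proofs for Section IV-B

By (5), $K^i$ is a block diagonal matrix plus the Hessian $J$ of $\sum_{k=a}^b\lambda_{k-1}^\top x_k$. Each row and each column of $J$ has at most one nonzero entry. That entry equals $1$ and links two adjacent blocks.

### Proof of Lemma 2

Fix $k$, and let $W$ multiply block $j$ by $\rho^{|k-j|}$. Since $W$ commutes with block diagonal matrices,

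$$
WK^iW^{-1}=K^i+E,\qquad E=WJW^{-1}-J.
$$

The matrix $E$ has the sparsity pattern of $J$, with entries $\rho^{\pm1}-1$. Hence $\|E\|\le\rho^{-1}-1=1/(2\Lambda)$. From $K^iWe=Wr-EWe$ and Theorem 1, we get $\|We\|\le\Lambda\|Wr\|+\frac12\|We\|$. Thus

$$
\|e_k\|\le\|We\|\le2\Lambda\|Wr\|\le2\Lambda\sum_j\rho^{|k-j|}\|r_j\|.\qquad∎
$$

### Proof of Theorem 2

Let $e^0$ and $e^1$ be the stacked errors of subproblem $i$. By (6), $K^ie^1=r$, where $r=K^ie^0-\nabla\mathcal L^i(\tilde w_i^0)$. We compute $r$ block by block, using $\nabla\mathcal L(w^\star)=0$ to cancel the terms that involve $J$.

*First block.* Since $\bar x_a=x_{a,i}^0$, we have $r_{a-1}=x_{a,i}^0-x_a^\star$.

*Blocks $a\le j<b$.* Here

$$
r_j=\nabla^2\ell_j(w_{j,i}^0)\,e_{j,i}^0-\big[\nabla\ell_j(w_{j,i}^0)-\nabla\ell_j(w_j^\star)\big].
$$

The matrix $\nabla^2\ell_j$ consists of $H_j$ bordered by $-\nabla f_j$, so it is $2\Upsilon_L$-Lipschitz on the cube. The cube is convex, and Taylor's formula gives $\|r_j\|\le\Upsilon_L(\Psi_{j,i}^0)^2$.

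*Last block.* The input state at $b$ is the guess $x_b^0$, so

$$
r_b=(Q_b+\mu_iI)(x_b^0-x_b^\star)-\big[\nabla_x\ell_b(w_b^0)-\nabla_x\ell_b(w_b^\star)\big].
$$

On the cube, the derivatives of $\nabla_x\ell_b$ in $x$, $u$, and $\lambda$ each have norm at most $\Upsilon$. The bracket therefore has norm at most $3\Upsilon\epsilon$, and $\|r_b\|\le(4\Upsilon+\mu)\epsilon$.

Inserting these three estimates into Lemma 2 gives (8). ∎

## Appendix C. Proofs for Section IV-C

### Proof of Lemma 3

Write $\omega(k)=\rho^\xi$ with real $\xi\ge0$. For an integer $d\le\xi$, use $\omega(k+d)\le\rho^{\xi-d_+}$ and $|d|-2d_+=-d$. For $d>\xi$, use $\omega(k+d)\le1$. In both cases,

$$
\rho^{|d|}\omega(k+d)^2\le\omega(k)\,\rho^{|d-\xi|}.
$$

If $\alpha$ is the fractional part of $\xi$, then $\sum_{d\in\mathbb Z}\rho^{|d-\xi|}=(\rho^\alpha+\rho^{1-\alpha})/(1-\rho)$. The numerator is at most $1+\rho$, because $(1-\rho^\alpha)(1-\rho^{1-\alpha})\ge0$. ∎

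### Proof of Theorem 3

By (9) and $\kappa\ge1$, we have $\rho^L\le\theta\le1$. The envelope (12) has three properties.

1. It satisfies the hypotheses of Lemma 3, because $\rho\le\theta^{1/L}\le1$.
2. $\omega_i(k)=1$ if $i=1$ or $k\ge m_i$.
3. $\theta\,\omega_i\le\omega_{i+1}$, because the exponent grows by at most $1$ from $i$ to $i+1$.

*Invariance.* We prove by induction on $i$ that input $i$ is defined and satisfies

$$
|e_{k,i}^0|\le\epsilon\,\omega_i(k)\qquad\text{for all }k\in[a_i,b_i]. \tag{13}
$$

Such an input is admissible, so $K^i$ is invertible by Theorem 1, and (8) holds.

By property 2, (13) holds at every stage taken from the guess. This includes all stages for $i=1$. Now assume (13) for some $i<T$. The stages that horizon $i+1$ inherits are $k\in[a_{i+1},m_{i+1}]=[a+L,b-L]$. For such $k$, properties 1 and 2 give

$$
\omega_i(a)\le\omega_i(k),\qquad \rho^{b-L-k}=\rho^{b-L-k}\,\omega_i(b-L)\le\omega_i(k).
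$$

Each of the two boundary terms in (8) is therefore at most $\rho^L\epsilon\,\omega_i(k)\le\epsilon^2\omega_i(k)$. The sum in (8) is bounded by Lemma 3, since $(\Psi_{j,i}^0)^2\le3\epsilon^2\omega_i(j)^2$. Altogether,

$$
\Psi_{k,i+1}^0=\Psi_{k,i}^1\le\Upsilon_C\Big(3\,\frac{1+\rho}{1-\rho}+2\Big)\epsilon^2\omega_i(k)=\epsilon\,\theta\,\omega_i(k). \tag{14}
$$

By property 3, this is at most $\epsilon\,\omega_{i+1}(k)$, which completes the induction.

*Reading off the rate.* By (13), $\Omega_s\le\sqrt3\,\epsilon$ for every $s$. Let $k\in[a_i,b_i]$ have $s(k,i)=s\ge2$. The earliest horizon counted by $s(k,i)$ has index at most $i-s$. Hence $i\ge s+1$ and

$$
k<a_{i-s}+M=m_i-(s-2)L=m_{i-1}-(s-3)L.
$$

So stage $k$ is inherited, and $\omega_{i-1}(k)\le\theta^{(s-3)_+}$. Applying (14) to step $i-1$ gives $\Psi_{k,i}^0\le\epsilon\,\theta^{1+(s-3)_+}$, which is (10).

Finally, let $M=SL$ and $k\in[M-L,TL)$. Then $k\in[a_i,a_i+L)$ for $i=T_k\ge S$, and the horizons counted by $s(k,i)$ are $i-S+1,\dots,i-1$. Thus $\|\hat w_k-w_k^\star\|\le\Omega_{S-1}\le\epsilon\,\theta^{S-3}=\kappa^{-1}\theta^{S-2}$, which is (11). ∎
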